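# Exact analysis of adaptive filter with clipping saturation-type nonlinearity: finite tap length and critical behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the output of a least-mean-square (LMS) filter is clipped at a level $S$, statistical-mechanical theory predicts a loss of stability at a critical value $S_C$. That theory treats white input and infinitely many taps, and it relies on an independence assumption. We determine the critical value rigorously for every tap length, every step size, and general stationary ergodic signals, together with the velocity of divergence below it. For white signals we give a necessary and sufficient condition for mean-square stability. We then resolve the transition itself for regular signals of finite memory. At $S=S_C$ the mean-square deviation grows linearly in time, and as $S\downarrow S_C$ its steady-state value grows like $(S-S_C)^{-2}$. Both constants and both limit laws are found. They involve an explicit number $\delta$, and the critical filter is recurrent if and only if $\delta\le2$.

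## I. Introduction

In active noise control and related applications, an adaptive filter drives an amplifier or a transducer of limited range. If the required signal exceeds this range too often, the LMS algorithm keeps enlarging the coefficients. It is therefore important to know how much range is needed, and what happens when there is barely enough.

Costa, Bermudez and Bershad [2] found a power threshold for erf-type saturation and small step sizes. Miyoshi [1], whose model we adopt, treated clipping with arbitrary step sizes. For white input of variance $\sigma^2$ and an unknown system $g$, he obtained $S_C=\sigma|g|\sqrt{\pi/2}$, written $\sigma_g\rho\sqrt{\pi/2}$ in his notation. Below this value, his theory has the coefficients diverge along $g$ while the mean-square error (MSE) converges. The derivation lets the tap length tend to infinity and neglects the correlation between coefficients and input. Divergence below $S_C$ and convergence above it are inferred from numerical results. No law is given at $S_C$, and no rate is given for the blow-up of the mean-square deviation (MSD) as $S\downarrow S_C$.

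Several related facts are known rigorously. The update is a stochastic gradient step for a convex "matching loss" [3], which here grows linearly. For other losses of this kind, Gersho [4] bounded the average error of the sign algorithm at any step size, and Zhang *et al.* [5] analyzed stochastic gradient descent around a minimizer. Deterministic gradient descent on a convex function that is unbounded below diverges with a velocity determined by the smallest element of the closure of its gradient range [6]. These results do not describe the transition, at which the minimizer moves to infinity.

This paper contributes the following. All results hold at finite tap length, for any step size, and for the actual tapped delay line.

- We find $S_C$, the velocity of divergence, and the limiting MSE for colored and non-Gaussian input (Theorem 1).
- In the model of [1] with background noise, mean-square stability holds exactly when $S>S_C$, the input has a sixth moment, and the noise has a third moment. For inputs with a positive continuous density we also prove convergence to a steady state (Theorem 2).
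- At $S=S_C$ we prove a chi-square limit law and a sharp recurrence criterion (Theorem 3).
- As $S\downarrow S_C$ we prove a gamma limit law and find the exact blow-up of the MSD (Theorem 4).

We use queueing comparisons [7], [8], Lamperti's test functions and moment method [9], [10], Kushner's perturbed test functions [11], and the control approach to irreducibility [12, Ch. 7]. The critical behavior resembles that of reflecting walks in parabolic domains [13].

Section II defines the model, and Sec. III develops the estimates. Section IV gives the results, and Sec. V concludes. The longer proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathbf e_i$ is the $i$th unit vector. The positive constants $c,C,q$ may change from line to line. They may depend on the model and on the test function, but not on time.

## II. Model

Fix a tap length $N\ge1$, a step size $\mu>0$, a saturation value $S>0$, and a deterministic initial vector $w_0\in\mathbb R^N$. The unknown system is $g\in\mathbb R^N\setminus\{0\}$, padded with zeros if necessary. Given an input $u(n)$ and a noise $\xi(n)$, $n\in\mathbb Z$, put
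$$u_n=[u(n),\dots,u(n-N+1)]^\top,\qquad d_n=g^\top u_n+\xi(n).$$
With $f(y)=\max(-S,\min(y,S))$, the adaptive system is
$$e_n=d_n-f(w_n^\top u_n),\qquad w_{n+1}=w_n+\mu e_nu_n.\tag{1}$$
The MSE is $\mathbb Ee_n^2$ and the MSD is $\mathbb E|w_n-g|^2$. The system is *mean-square stable* if the MSD is bounded in $n$.

We use three signal classes, each contained in the preceding one.

- **(E)** $(u(n),\xi(n))$ is stationary, ergodic, centered and square integrable. Moreover, $\mathbb E\xi(0)u_0=0$ and $R=\mathbb Eu_0u_0^\top$ is positive definite.
- **(F)** $u$ is a nonzero finite moving average of centered i.i.d. variables $\nu(n)$ of finite positive variance. The noise is centered, i.i.d., independent of $\nu$, and has finite variance $\sigma_\xi^2\ge0$.
- **(W)** Condition (F) holds with $u=\nu$, of variance $\sigma^2$. This is the model of [1].

Under (F), write $\zeta_j=(\nu(j),\xi(j))$ and fix $m\ge1$ such that $(u_n,d_n)$ is a linear function of $\zeta_{n-m},\dots,\zeta_n$. Let $\mathbb E_n$ denote expectation given $\mathcal F_n=\sigma(\zeta_j:j<n)$. The vector $w_n$ is $\mathcal F_n$-measurable.

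## III. Analysis

### A. The critical value and pathwise bounds

Assume (E). Let $p=Rg$, and define a norm $h$ and the critical value by
$$h(x)=\mathbb E|x^\top u_0|,\qquad S_C=\max_{|x|=1}\frac{p^\top x}{h(x)}.\tag{2}$$
Let $v$ be a unit maximizer. Put $L_S(x)=Sh(x)-p^\top x$, and let $b$ be the unique minimizer of $L_S(x)+|x|^2/2$.

By homogeneity, $b\ne0$ exactly when $L_S$ takes a negative value, that is, when $S<S_C$. Optimality gives $L_S(x)\ge L_S(b)-b^\top(x-b)$. Taking $x=0$ and $x=2b$ shows that
$$L_S(b)+|b|^2=0,\qquad L_S(x)+b^\top x\ge0\quad\text{for all }x.\tag{3}$$

We work with $x_n=w_n/\mu$ and $\Delta_n=x_{n+1}-x_n=e_nu_n$. Set
$$B_n=1+(|d_n|+S)|u_n|,\qquad \lambda_n(x)=S|x^\top u_n|-d_nx^\top u_n.$$
Then $|\Delta_n|\le B_n$. The function $\lambda_n$ is $B_n$-Lipschitz and positively homogeneous, with mean $L_S$. Since $|f|\le S$ and $yf(\mu y)\ge S|y|-S^2/\mu$,
$$-a^\top\Delta_n\le\lambda_n(a)\quad(a\in\mathbb R^N),\qquad x_n^\top\Delta_n\le-\lambda_n(x_n)+S^2/\mu.\tag{4}$$
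The ergodic theorem, applied to $B_n$ and on finite nets of the sphere, gives
$$\sup_{|a|=1}\Big|\frac1n\sum_{k=0}^{n-1}\lambda_k(a)-L_S(a)\Big|\to0\quad\text{a.s. and in }L^1.\tag{5}$$

**Lemma 1.** *Assume (E) and $S>S_C$. There is an a.s. finite stationary sequence $\Xi_n^*\ge0$, not depending on $x_0$, such that $|x_n|\le|x_0|+\Xi^*_n$ for all $n\ge0$. Under (F), if $k\ge1$ is an integer and $\mathbb EB_0^{k+1}<\infty$, then $\mathbb E(\Xi_0^*)^k<\infty$.*

The proof is in Appendix A.

### B. Macroscopic variables near the critical value

Here $S=S_C+\epsilon$ with $0\le\epsilon\le1$, and all constants are uniform in $\epsilon$. Write $L=L_{S_C}$ and
$$\eta_n=\big(d_n-S_C\operatorname{sgn}(v^\top u_n)\big)u_n,\qquad \Gamma=\sum_{|k|\le m}\mathbb E\eta_0\eta_k^\top,$$
$$\tau^2=v^\top\Gamma v,\qquad \delta=\frac12+\frac{\operatorname{tr}\Gamma}{2\tau^2}.\tag{6}$$

**Condition (C).** Condition (F) holds, $\nu(0)$ and $\xi(0)$ have moments of all orders, and:

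1. $\mathbb P(|a^\top u_0|\le t)\le Ct$ for all $|a|=1$ and $t>0$;
2. $h$ is $C^3$ near $v$, and $\nabla^2h(v)$ is positive definite on $v^\perp$;
3. $\tau^2>0$.

Appendix F shows that items 1 and 2 hold whenever $\nu(0)$ has a positive Schwartz density, such as a finite Gaussian mixture. It also shows that item 3 holds if $\sigma_\xi^2>0$ or the input is Gaussian.

Assume (C) for the rest of this section. By item 1, $\nabla h(x)=\mathbb E[u_0\operatorname{sgn}(x^\top u_0)]$ for $x\neq0$. We set $\nabla h(0)=0$. As $v$ minimizes $L$, we have $\mathbb E\eta_0=-\nabla L(v)=0$. Thus $\Gamma$ is the long-run covariance of $\eta_n$, and $\delta\ge1$.

Let $P=(I+vv^\top)/2$, and let $D(x)$ be the distance from $x$ to the ray $\{sv:s\ge0\}$. Our two macroscopic variables are a radius and an angle:
$$r(x)=\sqrt{1+x^\top Px},\qquad \theta(x)=\frac{1+D(x)}{r(x)}.$$
Write $r_n,\theta_n,D_n$ for the values at $x_n$. The function $r$ is 1-Lipschitz and comparable to $1+|x|$, and $1/r\le\theta\le2$. Comparing $x$ with its nearest point on the ray gives
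$$|x-rv|\le2r\theta,\qquad \nabla r=Px/r=v+O(\theta).\tag{7}$$
We shall use three more estimates:
$$L(x)\ge cD^2/r,\qquad \nabla r^\top\nabla h=h(v)+O(\theta),\qquad \nabla r^\top\nabla L=O(\theta^3).\tag{8}$$

To prove the first, put $l(y)=L(v+y)$ for $y\perp v$. Item 2 gives $l(y)\ge c|y|^2$ near zero. By convexity and $L(-v)>0$, the function $L$ vanishes only on the ray. Homogeneity and compactness of the sphere now give the bound. The second estimate follows from (7) and $x^\top\nabla h(x)=h(x)$.

For the third, let $x=s(v+y)$ with $s>0$ and $y$ small. Then
$$(Px)^\top\nabla L(x)=s\big[l(y)-\tfrac12y^\top\nabla l(y)\big]=O(s|y|^3),$$
because the quadratic terms cancel. Outside this cone, $\theta$ is bounded below and $\nabla L$ is bounded.

This cancellation is the reason for choosing $P$. It removes the Hessian of $h$ from the radial motion, which is then governed by the Bessel operator
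$$\mathcal A\varphi(r)=\frac{\tau^2}{2}\Big(\varphi''(r)+\frac{\delta-1}{r}\varphi'(r)\Big).$$

To account for the delay line, we measure drift $2m$ steps ahead:
$$\mathcal D_n\Phi=\mathbb E_n[\Phi(x_{n+2m+1})-\Phi(x_{n+2m})].$$
This is the one-step drift of the adapted process $\mathbb E_n\Phi(x_{n+2m})$. Put
$$\kappa_j=1+|\zeta_j|^2,\qquad J_n=\max_{n-m\le j<n}\kappa_j,\qquad U_a(x)=D(x)^3(1+|x|^2)^{(a-3)/2}.$$

**Lemma 2.** *Let $a\ge0$, and let $\varphi\in C^3[1,\infty)$ satisfy $|\varphi^{(i)}(r)|\le Cr^{a-i}$ for $i=1,2,3$. Then*
$$\big|\mathcal D_n(\varphi\circ r)-\mathcal A\varphi(r_n)+\epsilon h(v)\varphi'(r_n)\big|\le Cr_n^{a-1}\big(\theta_n^3+\epsilon^{3/2}+J_n^qr_n^{-5/4}\big).\tag{9}$$
*For $a>0$,*
$$\mathcal D_nU_a\le r_n^{a-1}\big(-c\theta_n^3+C\epsilon^{3/2}+CJ_n^qr_n^{-5/4}\big).\tag{10}$$

The proof is in Appendix B. The factor $J_n$ is unbounded and depends on the same samples as $r_n$. The next lemma separates the two.

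**Lemma 3.** *Fix $s\in\mathbb R$ and $q>0$. Set $x_j=x_0$ for $j<0$, and let*
$$H_n=\sum_{j<n}2^{j-n}\kappa_j^{q+|s|+1}r_j^s.$$
*Then $J_n^qr_n^s\le CH_n$ and $\mathbb E_nH_{n+1}-H_n\le-\frac12H_n+Cr_n^s$.*

*Proof.* The second claim holds because $\kappa_n$ is independent of $\mathcal F_n$.

For the first, choose $j<n$ maximizing $2^j\kappa_j$. A maximizer exists a.s., since $2^j\kappa_j\to0$ as $j\to-\infty$. Then $\kappa_i\le2^{j-i}\kappa_j$ for all $i<n$. It follows that $2^{n-j}\le2\kappa_j$, that $J_n\le2^m\kappa_j$, and that
$$|x_n-x_j|\le C\sum_{i=j-m}^{n-1}\kappa_i\le C\kappa_j.$$
The last bound gives $r_n^s\le C\kappa_j^{|s|}r_j^s$. Hence $J_n^qr_n^s$ is at most a constant times the $j$th term of $H_n$. ∎

We now obtain moment equations, which take the place of the differential equations of [1]. Define
$$M_s(t)=\sum_{n=0}^{t-1}\mathbb Er_n^s,\qquad \mathcal R_a(t)=1+\epsilon^{3/2}M_{a-1}(t)+M_{a-9/4}(t).$$
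Lemma 3 gives $\sum_{n=0}^{t-1}\mathbb E[J_n^qr_n^s]\le C(1+M_s(t))$. For $a>0$, summing the expectations of (10) therefore yields
$$\mathbb EU_a(x_{t+2m})+\sum_{n=0}^{t-1}\mathbb E[r_n^{a-1}\theta_n^3]\le C\mathcal R_a(t).\tag{11}$$
Summing (9) with $\varphi=r^a$ and using (11), we obtain
$$\mathbb Er_{t+2m}^a=\frac{\tau^2}2a(a+\delta-2)M_{a-2}(t)-a\epsilon h(v)M_{a-1}(t)+O(\mathcal R_a(t)).\tag{12}$$
The remainder for $a=2$ is controlled by the following lemma, proved in Appendix C.

**Lemma 4.** *Let $\omega(\epsilon)=\limsup_{t\to\infty}M_{-1/4}(t)/t$. Then $\omega(0)=0$, and $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$.*

## IV. Results and Discussion

### A. Critical value $S_C$ and asymptotic analysis when $S<S_C$

**Theorem 1.** *Assume (E). For every $N$ and $\mu$, $w_n/n\to\mu b$ almost surely.*

*(a) If $S>S_C$, the laws of $w_n$ are tight.*

*(b) If $S<S_C$, then $b\ne0$ and the MSD tends to infinity. If also $\mathbb P(b^\top u_0=0)=0$, then*
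$$\mathbb Ee_n^2\to\mathbb E\big(d_0-S\operatorname{sgn}(b^\top u_0)\big)^2.$$

*Proof.* We first show that, almost surely, every sequence with $|a_{k+1}-a_k|\le B_k+|b|$ satisfies
$$\sum_{k=0}^{n-1}\big(\lambda_k(a_k)-L_S(a_k)\big)=o(n^2).\tag{13}$$
Split $[0,n)$ into $I$ nearly equal blocks, and freeze $a_k$ at the start of each block. By the ergodic theorem this changes the sum by at most $Cn^2/I+o(n^2)$. The frozen vectors are $O(n)$, so the frozen sums are $o(n^2)$ by (5). Letting $I\to\infty$ proves (13).

Put $y_k=x_k-kb$. By (4),
$$\tfrac12|y_{k+1}|^2-\tfrac12|y_k|^2\le\big[\lambda_k(kb)+k|b|^2\big]-\big[\lambda_k(x_k)+b^\top x_k\big]+\frac{S^2}\mu+\tfrac12(B_k+|b|)^2.$$
Sum over $0\le k<n$. By (13) and (3), the bracketed terms contribute at most $o(n^2)$. Also $\sum B_k^2\le(\max B_k)\sum B_k=o(n^2)$, since $B_0$ is integrable. Thus $y_n=o(n)$.

Part (a) follows from Lemma 1. In (b), the MSD diverges by Fatou's lemma. Next, $(x_n/n-b)^\top u_n\to0$ in probability, and $b^\top u_n$ has a fixed law with no atom at zero. Hence $f(w_n^\top u_n)=S\operatorname{sgn}(b^\top u_n)$ with probability tending to one. The uniformly integrable bound $e_n^2\le(|d_n|+S)^2$ completes the proof. ∎

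### B. Mean-square stability and steady state when $S>S_C$

**Theorem 2.** *Assume (W). The following hold for every $N$ and $\mu$.*

*(a) Suppose that $\sigma_\xi^2>0$ or $S\ne S_C$. The system is mean-square stable if and only if*
$$S>S_C,\qquad \mathbb Eu(0)^6<\infty,\qquad \mathbb E|\xi(0)|^3<\infty.\tag{14}$$

*(b) Suppose that $S>S_C$ and $u(0)$ has a positive continuous density. Then the law of $w_n$ converges in total variation to a limit that does not depend on $w_0$, and the MSE converges. Under (14), the MSD converges to a finite limit.*

Sufficiency in (a) follows from Lemma 1, because (14) gives $\mathbb EB_0^3<\infty$. Necessity is proved in Appendix D, and (b) in Appendix E.

Finite variances, which are all that [1] specifies, therefore do not ensure mean-square stability at any finite $N$. Part (b) establishes the convergence for all step sizes that [1] observed numerically, with or without noise. The exception in (a) is needed: if $N=1$, $u=\pm1$, $\xi=0$ and $S=S_C=|g|$, then $w_n=g$ solves (1).

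### C. Asymptotic analysis when $S=S_C$

**Theorem 3.** *Assume (C) and $S=S_C$. The following hold for every $N$ and $\mu$.*

*(a) Let $\chi_\delta$ be the square root of a chi-square variable with $\delta$ degrees of freedom. Then*
$$\frac{w_n}{\sqrt n}\Rightarrow\mu\tau\chi_\delta\,v,\qquad \frac{\mathbb E|w_n-g|^2}{n}\to\mu^2\tau^2\delta.$$

*(b) If $\delta>2$, then $|w_n|\to\infty$ a.s. If $\delta\le2$, then $w_n$ a.s. returns infinitely often to a fixed ball.*

*Proof.* (a) We claim that for each integer $k\ge1$,
$$\mathbb Er_n^{2k}\sim\tau^{2k}\delta(\delta+2)\cdots(\delta+2k-2)\,n^k.$$
For $k=1$, use (12) with $a=2$ and Lemma 4. If the claim holds for $k-1\ge1$, Jensen's inequality gives $\mathcal R_{2k}(t)=O(t^{k-1/8})$. Then (12) with $a=2k$ proves it for $k$. The chi-square law is determined by its moments, so $r_n/\sqrt n\Rightarrow\tau\chi_\delta$.

Taking $a=3$ in (11) gives
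$$\mathbb ED_n^3=O(n^{11/8}).\tag{15}$$
By (7), $(x_n-r_nv)/\sqrt n\to0$ in $L^2$. Both assertions follow.

(b) Let $\varphi\ge0$ satisfy the hypothesis of Lemma 2 with $a=0$, and put $\Phi=\varphi\circ r+A_1U_{1/8}$. For large $A_1$, (9) and (10) give
$$\mathcal D_n\Phi\le\mathcal A\varphi(r_n)+CJ_n^qr_n^{-17/8}.$$
Take $s=-17/8$ in Lemma 3 and set $Y_n=\mathbb E_n\Phi(x_{n+2m})+A_2H_n$. For large $A_2$,
$$Y_n\ge r_n^{-17/8},\qquad \mathbb E_nY_{n+1}-Y_n\le\mathcal A\varphi(r_n)+Cr_n^{-17/8}.\tag{16}$$

Suppose $\delta\le2$, and choose $\varphi(r)=\log(1+\log r)$. Then
$$\mathcal A\varphi(r)\le-\frac{\tau^2}{2r^2(1+\log r)^2},$$
so the drift in (16) is nonpositive when $r_n$ exceeds some constant $A$. Start $Y$ at any fixed time and stop it when $r_n\le A$. The result is a nonnegative supermartingale, so it has a finite limit a.s. On the other hand, $\varphi$ is Lipschitz, so $Y_n\ge\varphi(r_n)-CJ_n$, which tends to infinity in probability by (a). The stopping time is therefore a.s. finite, whatever the starting time.

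Suppose $\delta>2$, and choose $\varphi(r)=r^{-\beta}$ with $0<\beta<\min(\delta-2,1/8)$. Then
$$\mathcal A\varphi(r)=-\tfrac12\tau^2\beta(\delta-2-\beta)r^{-2-\beta}.$$
Again the drift is nonpositive for $r_n>A$, with a suitable $A$. By the first part of (16), $\min(Y_n,A^{-17/8})$ is a supermartingale, and it converges a.s.

We identify its limit. Since $r$ and $D$ are 1-Lipschitz,
$$\mathbb E_n\Phi(x_{n+2m})\le CJ_n^q\big(r_n^{-\beta}+(1+D_n)^3r_n^{-23/8}\big).$$
This tends to zero in probability by (a) and (15), because $11/8<23/16$. Also $\mathbb Er_n^{-17/8}\to0$, whence $\mathbb EH_n\to0$. The a.s. limit is thus zero, and (16) gives $r_n\to\infty$ a.s. ∎

### D. Steady-state analysis as $S\downarrow S_C$

For $S>S_C$, call any weak limit point of $t^{-1}\sum_{n=0}^{t-1}\operatorname{Law}(w_n)$ a *steady state*. One exists by Theorem 1. In the setting of Theorem 2(b), it is the limit law of $w_n$.

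**Theorem 4.** *Assume (C), and fix $N$ and $\mu$. For each $S>S_C$, let $w^S$ be distributed according to a steady state. Let $G_\delta$ be a gamma variable of shape $\delta$ and scale one. As $S\downarrow S_C$,*
$$(S-S_C)\,w^S\Rightarrow\frac{\mu\tau^2}{2h(v)}\,G_\delta\,v,\qquad \mathbb E|w^S-g|^2\sim\frac{\mu^2\tau^4\,\delta(\delta+1)}{4h(v)^2\,(S-S_C)^2}.$$

*Proof.* Put $m_s=\mathbb E\,r(w^S/\mu)^s$. For fixed $S$, Lemma 1 bounds every moment of $r_n$ uniformly in $n$. Hence $M_s(t)/t\to m_s$ along the subsequence defining the steady state.

Take $a=k+2$ in (12), divide by $t$, and pass to this limit. After multiplication by $\epsilon^k/a$, the result is
$$\big(h(v)+O(\epsilon^{1/2})\big)\epsilon^{k+1}m_{k+1}=\frac{\tau^2}2(k+\delta)\epsilon^km_k+O(\epsilon^km_{k-1/4}).$$
For $k=0$, the last term tends to zero by Lemma 4. For $k\ge1$, it is at most $C\epsilon^{1/4}(\epsilon^km_k)^{1-1/(4k)}$. By induction,
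$$\epsilon^km_k\to\Big(\frac{\tau^2}{2h(v)}\Big)^k\delta(\delta+1)\cdots(\delta+k-1).$$
These moments determine the gamma law.

Finally, (11) with $a=4$ gives
$$\mathbb E\big(1+D(w^S/\mu)\big)^3\le C(\epsilon^{3/2}m_3+m_{7/4})=o(\epsilon^{-3}).$$
By (7), the limit law and the second moment pass from $rv$ to $w^S/\mu$. ∎

### E. Explicit values

Put $\sigma_d^2=g^\top Rg$, and let $\varrho_k$ be the correlation coefficient of $g^\top u_0$ and $g^\top u_k$. Define
$$\alpha_1(\varrho)=\varrho\arcsin\varrho+\sqrt{1-\varrho^2}-1,\qquad \alpha_2(\varrho)=\frac1{\sqrt{1-\varrho^2}}-1,$$
and $E_C=(\pi/2-1)\sigma_d^2+\sigma_\xi^2$.

**Proposition 5.** *(a) For Gaussian input satisfying (E), $S_C=\sigma_d\sqrt{\pi/2}$, $v=g/|g|$ and $h(v)=\sqrt{2/\pi}\,\sigma_d/|g|$. If $S<S_C$, then $b=(I+tR)^{-1}Rg$ for some $t>0$. Thus the coefficients diverge along $g$ if and only if $g$ is an eigenvector of $R$.*

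*(b) For Gaussian input satisfying (W), $b=\sigma^2(1-S/S_C)g$ when $S<S_C$. Moreover,*
$$\tau^2=\sigma^2\Big[E_C+2\sigma_d^2\sum_{k\ge1}\alpha_1(\varrho_k)\Big],$$
$$\operatorname{tr}\Gamma=\sigma^2\Big[NE_C+2\sigma_d^2\sum_{k\ge1}\alpha_2(\varrho_k)(1+\varrho_{2k}-2\varrho_k^2)\Big].$$

*(c) Under (W) with a fixed input law, $S_C/(\sigma|g|)\to\sqrt{\pi/2}$ as $\max_i|g_i|/|g|\to0$. If $g$ has only one nonzero entry, then $S_C=\sigma^2|g|/\mathbb E|u(0)|$ for every $N$.*

The proof is in Appendix F.

For white Gaussian input, the threshold of [1] is therefore exact at every tap length. So is its limiting MSE below the threshold, since Theorem 1 gives $S^2-2\sqrt{2/\pi}\,\sigma_dS+\sigma_d^2+\sigma_\xi^2$. For non-Gaussian input a long filter alone does not justify that threshold. Binary input and a pure delay, for example, give $S_C=\sigma|g|$ at every $N$.

For a pure delay and white Gaussian input, part (b) gives $\delta=(N+1)/2$. Under (C), the critical filter is then recurrent for $N\le3$ and escapes to infinity for $N\ge4$, regardless of the step size and the noise level.

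The exponent two in Theorem 4 is caused by fluctuations. For Gaussian input, the mean update vanishes at $w=sg$, where $s\operatorname{erf}(S/(\sqrt2s\sigma_d))=1$. Expanding the error function shows that $s^2$ has order only $(S-S_C)^{-1}$.

## V. Conclusions

We located the stability threshold of the clipped LMS filter without long-filter, small-step, or independence approximations. We also determined the behavior at the threshold and in its vicinity, where the norm of the coefficients has the limit laws of a Bessel process of dimension $\delta$. Theorems 3 and 4 use finite memory and moments of all orders, and we have not tried to weaken these assumptions. The transient learning curves of [1] in the limit $N\to\infty$ are a separate question and were not treated.

## Appendix A. Proof of Lemma 1

For a block length $\ell$, define
$$W_j=\sum_{k=j}^{j+\ell-1}B_k,\qquad \gamma_j=\min_{|a|=1}\sum_{k=j}^{j+\ell-1}\lambda_k(a).$$
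Since $L_S$ is positive on the sphere, (5) lets us fix $\ell$ with $\mathbb E\gamma_0>0$. Under (F), take also $\ell\ge m$. By (4) and the Lipschitz bound on $\lambda_k$,
$$|x_{j+\ell}|^2-|x_j|^2\le-2\gamma_j|x_j|+CW_j^2.$$
Now use $s-t\le(s^2-t^2)/(2t)$ for $t>0$. If $|x_j|\ge A$, then
$$|x_{j+\ell}|-|x_j|\le X_j:=\min\big(W_j,\,-\gamma_j+CW_j^2/A\big).$$
As $|X_j|\le W_j$, dominated convergence lets us fix $A$ with $\mathbb EX_0<0$.

The variables $y_j=(|x_j|-A-|x_0|)_+$ satisfy $y_{j+\ell}\le\max(y_j+X_j,W_j)$. They also satisfy $y_j\le W_{j-\ell}$ for $0\le j<\ell$. By induction,
$$y_n\le\Xi_n:=\sup_{i\ge1}\Big(W_{n-i\ell}+\sum_{t=1}^{i-1}X_{n-t\ell}\Big).$$
We may therefore take $\Xi_n^*=A+W_{n-\ell}+\min_{0\le s<\ell}\Xi_{n-s}$.

By the ergodic theorem, the $\ell$ limits $\lim_i i^{-1}\sum_{t=1}^iX_{n-s-t\ell}$ exist a.s., and their average over $s$ is $\mathbb EX_0$. At least one is negative. Since $W_{-k}/k\to0$ a.s., $\Xi_n^*$ is finite.

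Now assume (F) and $\mathbb EB_0^{k+1}<\infty$. Choose $c>0$ with $\mathbb EX_0+c<0$. Then
$$\Xi_0\le c+\sup_{i\ge1}(W_{-i\ell}-ci)_++\sup_{i\ge1}\sum_{t=1}^{i-1}(X_{-t\ell}+c).$$
The $k$th moment of the first supremum is at most $\sum_i\mathbb E(W_0-ci)_+^k\le C\mathbb EW_0^{k+1}$.

Split the second sum into even and odd $t$. Each part is a random walk with i.i.d. steps of negative mean. By the Kiefer–Wolfowitz theorem [8], the supremum of such a walk has a finite $k$th moment if the positive part of its step has a finite $(k+1)$th moment. This applies because $|X_0|\le W_0$. ∎

## Appendix B. Proof of Lemma 2

Write $x,r,\theta,J$ for the values at time $n$, and put $T=n+2m$. Let $K=C\max_{n-m\le j\le T}\kappa_j$, with $C$ so large that
$$K\ge1+S/\mu+\sum_{k=n}^T(B_k+|u_k|).$$
For each $q$ we have $\mathbb E_nK^q\le CJ^q$. On the ball of radius $K$ around $x$, which contains $x_n,\dots,x_{T+1}$, both $r$ and $1+D$ stay within a factor $1+K$ of their values at $x$.

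*Step 1: freezing the signs.* Let $n+m\le k\le T$, so that $u_k$ is independent of $\mathcal F_n$. For an $\mathcal F_n$-measurable unit vector $z$ and number $t>0$,
$$\mathbb E_n\big[K^2\,1\{|z^\top u_k|\le tK^2\}\big]\le CJ^qt^{5/6}.\tag{17}$$
To see this, bound the indicator by $(tK^2/|z^\top u_k|)^{5/6}$. Then apply Hölder's inequality and the bound $\mathbb E_n|z^\top u_k|^{-11/12}\le C$, which follows from item 1 of (C).

If $|x^\top u_k|>2K^2$, then $f(\mu x_k^\top u_k)=S\operatorname{sgn}(x^\top u_k)$. Put $\bar\Delta=(d_T-S\operatorname{sgn}(x^\top u_T))u_T$, so that
$$\mathbb E_n\bar\Delta=-\nabla L(x)-\epsilon\nabla h(x).\tag{18}$$
The difference $\Delta_T-\bar\Delta$ is a bounded multiple of $u_T$, and it vanishes unless $|x^\top u_T|\le2K^2$. Therefore
$$\mathbb E_n|\Delta_T-\bar\Delta|+\mathbb E_n|x^\top(\Delta_T-\bar\Delta)|\le CJ^qr^{-5/6}.\tag{19}$$
This follows from (17) if $|x|\ge1$, and is trivial otherwise. Since $\nabla r=x/r+O(\theta)$ and $1/r\le\theta$,
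$$\mathbb E_n|\nabla r^\top(\Delta_T-\bar\Delta)|\le CJ^q\theta r^{-5/6}.\tag{20}$$

If $|v^\top u_k|>4\theta K^2$, then (7) shows that $x^\top u_k$ has the sign of $v^\top u_k$ and modulus greater than $2K^2$. In that case $|\Delta_k-\eta_k|\le\epsilon K$. Hence (17) gives
$$\mathbb E_n[K|\Delta_k-\eta_k|]\le CJ^q(\epsilon+\theta^{5/6}),\qquad n+m\le k\le T.\tag{21}$$

*Step 2: proof of (9).* Let $\Phi=\varphi\circ r$. Its third derivatives are $O(r^{a-3})$. By (7),
$$V:=\nabla^2\Phi(x)=\varphi''vv^\top+\frac{\varphi'}r(P-vv^\top)+O(r^{a-2}\theta).$$
Taylor expansion at $x$ gives
$$\Phi(x_{T+1})-\Phi(x_T)=\varphi'\nabla r^\top\Delta_T+\Delta_T^\top V\Big(\sum_{k=n}^{T-1}\Delta_k+\frac{\Delta_T}2\Big)+O(K^qr^{a-3}).$$
By (18), (20) and (8), the first term has conditional mean
$$-\epsilon h(v)\varphi'+O\big(r^{a-1}[\theta^3+\epsilon\theta+J^q\theta r^{-5/6}]\big).$$

In the second term, replace every $\Delta_k$ with $k\ge n+m$ by $\eta_k$. By (21), the conditional mean changes by $O(J^qr^{a-2}(\epsilon+\theta^{5/6}))$. For $k<n+m$, the vector $\Delta_k$ is $\mathcal F_{n+m}$-measurable, whereas $\eta_T$ is centered and independent of $\mathcal F_{n+m}$. Those terms have mean zero. The others have total mean
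$$\tfrac12\operatorname{tr}(V\Gamma)=\mathcal A\varphi(r)+O(r^{a-2}\theta),$$
because $\operatorname{tr}(P\Gamma)=\delta\tau^2$.

Since $1/r\le\theta\le2$, the total error is at most
$$Cr^{a-1}\big[\theta^3+\epsilon\theta+J^q(\theta r^{-5/6}+\epsilon/r+\theta^{5/6}/r)\big].$$
Young's inequality gives
$$\epsilon\theta\le\theta^3+\epsilon^{3/2},\qquad J^q\theta r^{-5/6}\le\theta^3+J^{3q/2}r^{-5/4},$$
$$J^q\epsilon/r\le\epsilon^2+J^{2q}r^{-2},\qquad J^q\theta^{5/6}/r\le\theta^3+(J^q/r)^{18/13}.$$
This proves (9).

*Step 3: proof of (10).* Let $\bar x$ be the projection of $x$ on the ray, and put $s=\sqrt{1+|x|^2}$. Then
$$\nabla U_a=3Ds^{a-3}(x-\bar x)+(a-3)D^3s^{a-5}x.$$
This is $O(r^{a-1}\theta^2)$, and its local Lipschitz constant is $O(r^{a-2}\theta)$.

Convexity gives $(x-\bar x)^\top\nabla L\ge L(x)$, and homogeneity gives $x^\top\nabla L=L(x)$. Using $D\le s$ and (8), we obtain
$$\nabla U_a^\top\nabla L\ge\min(a,3)\,DLs^{a-3}\ge cr^{a-1}\theta^3-Cr^{a-4}.$$
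A first-order expansion, together with (18) and (19), now yields
$$\mathcal D_nU_a\le r^{a-1}\big[-c\theta^3+Cr^{-3}+C\epsilon\theta^2+CJ^q(\theta^2r^{-5/6}+\theta/r)\big].$$
The terms containing $\epsilon$ or $J$ are at most $C\epsilon\theta+CJ^q\theta r^{-5/6}$. Young's inequality, with a small coefficient on $\theta^3$, gives (10). ∎

## Appendix C. Proof of Lemma 4

Take $a=2$ in (12). The left side is nonnegative and $M_{-1/4}(t)\le t$, so $\epsilon M_1(t)\le Ct$ for small $\epsilon$. Hence $\mathcal R_2(t)\le Ct$.

If $v^\top x<0$, then $D=|x|$ and $\theta\ge1$. Thus (11) bounds the negative part of $v^\top x_n$:
$$\sum_{n=0}^{t-1}\mathbb E(v^\top x_n)_-\le Ct.\tag{22}$$

Fix integers $I,k\ge1$. For $n\ge Ik$ and $1\le i\le I$, (4) gives
$$v^\top x_n\ge v^\top x_{n-ik}+\Sigma_i,\qquad \Sigma_i=\sum_{j=n-ik}^{n-1}\big(v^\top\eta_j-\epsilon|v^\top u_j|\big).$$
If $|x_n|\le A$, then either $v^\top x_{n-ik}<-k^{1/4}$ for some $i$, or $\max_i\Sigma_i\le A+k^{1/4}$. The joint law of the $\Sigma_i$ does not depend on $n$. By (22),
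$$\limsup_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\mathbb P(|x_n|\le A)\le CIk^{-1/4}+\mathbb P\Big(\max_{i\le I}\Sigma_i\le A+k^{1/4}\Big).$$

Set $\epsilon=0$, or take the upper limit as $\epsilon\downarrow0$. Then let $k\to\infty$. By the central limit theorem for $m$-dependent sequences and $\tau>0$, the bound tends to the probability that a Brownian motion is nonpositive at times $1,\dots,I$. This tends to zero as $I\to\infty$. Since $A$ is arbitrary and $r^{-1/4}$ is bounded and vanishes at infinity, the lemma follows. ∎

## Appendix D. Proof of necessity in Theorem 2(a)

Suppose that $\sup_n\mathbb E|x_n|^2<\infty$.

*The input moment.* For $0\le j\le n-N$, let $F_j$ be the event that all of the following hold:

- $|x_j|\le A$;
- $|u(i)|\le A$ for $0<|i-j|<N$, and $|\xi(i)|\le A$ for $j\le i<j+N$;
- $\sum_{k=j+N}^{n-1}B_k\le A(n-j)$.

This event is independent of $t=u(j)$. By Markov's inequality, we can fix $A$ such that $\mathbb P(F_j)\ge1/2$ for all $j,n$.

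On $F_j$, we have $u_{j+i-1}=t\mathbf e_i+O(1)$ and $e_{j+i-1}=g_it+O(1)$ for $1\le i\le N$. Hence $x_{j+N}=t^2g+O(1+|t|)$. For a large constant $A'$, on $F_j'=F_j\cap\{u(j)^2\ge A'(n-j)\}$ it follows that
$$|x_k|\ge|g|u(j)^2/2>A,\qquad j+N\le k\le n.$$
Two of the events $F'_j$ are therefore disjoint if their indices differ by at least $N$. Consequently,
$$N\,\mathbb E|x_n|^2\ge\frac{|g|^2}8\sum_{i=N}^n\mathbb E\big[u(0)^4\,1\{u(0)^2\ge A'i\}\big].$$
Letting $n\to\infty$ proves $\mathbb Eu(0)^6<\infty$.

*The noise moment.* For $0\le j<n$, now let $F_j$ require
$$|x_j|\le A,\qquad 1/A\le|u_j|\le A,\qquad \sum_{k=j+1}^{n-1}B_k\le A(n-j).$$
This event is independent of $\xi(j)$, and for large $A$ its probability is bounded below. If also $|\xi(j)|\ge A'(n-j)$ with $A'$ large, then $|x_k|\ge|\xi(j)|/(2A)>A$ for $j<k\le n$. The resulting events are disjoint, so
$$\mathbb E|x_n|^2\ge c\sum_{i=1}^n\mathbb E\big[\xi(0)^2\,1\{|\xi(0)|\ge A'i\}\big].$$
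Hence $\mathbb E|\xi(0)|^3<\infty$.

*The saturation value.* Theorem 1 excludes $S<S_C$. If $S=S_C$, then (4) gives $v^\top x_n\ge v^\top x_0-\sum_{k=0}^{n-1}\lambda_k(v)$. The summands are centered, square integrable and $m$-dependent. Conditioning on the input shows that their long-run variance is at least $\sigma_\xi^2\sigma^2>0$. The central limit theorem then contradicts the tightness of $x_n$. ∎

## Appendix E. Proof of Theorem 2(b)

The process $Z_n=(w_n,u(n-1),\dots,u(n-N+1))$ is a Feller chain. Let $Q$ be its kernel, and put $z^*=(g,0)$. The chain is tight from every initial state, by the pathwise bound of Lemma 1 applied from time $N$. We prove two properties.

1. For every state $z$ and open neighborhood $O$ of $z^*$, $Q^n(z,O)>0$ for all large $n$.
2. For some such $O$ and some $k$, the laws $Q^k(z,\cdot)$, $z\in O$, dominate a common nonzero measure.

These properties suffice. Run two independent copies of the chain. By tightness, the pair a.s. visits some compact set infinitely often. By property 1 and the Feller property, from each compact set it enters $O\times O$ within a bounded time with probability bounded below. Thus it enters $O\times O$ a.s.

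Property 2 couples the copies with a fixed positive probability at each attempt, so they eventually couple. A tight Feller chain has an invariant law, and convergence in total variation follows. The bound $e_n^2\le(|d_n|+S)^2$ and Lemma 1 supply the uniform integrability needed for the MSE and the MSD.

Below, a *pulse* is a finite input word followed by $N-1$ zeros, and $y=w-g$.

*Property 1.* Fix a point $\xi_*$ of the support of the noise, and hold the noise at this value. First clear the delay line with zeros. In the absence of clipping, the one-sample pulses $t$ and $-t$, applied in turn, send $y$ to
$$(1-\mu t^2)^2y-\mu^2t^3\xi_*[1,\dots,1]^\top.$$
For small $t\neq0$, the iterates stay bounded uniformly in $t$, so clipping indeed does not occur. They converge to a point of size $O(t)$. Thus the state reaches $O$, and further zeros keep it there. By continuity, nearby inputs and noises do the same, and these have positive probability.

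*Property 2.* It suffices to find a sequence of pulses from $z^*$, with noise values in the support, at which the final $w$ is smooth in all arguments and has derivative of rank $N$ with respect to the inputs. Appending $N-1$ inputs near zero then gives full rank for the whole state. The inverse function theorem, with the initial state and noise as parameters, yields property 2 because the input density is locally bounded below.

If $\sigma_\xi^2>0$, the support of the noise contains two points, so we can choose $N$ noise blocks of length $N$ that form a basis of $\mathbb R^N$. Apply a one-sample pulse during each block. At zero amplitude, the derivatives of the final $w$ are $\mu$ times these basis vectors.

Suppose that $\xi=0$. First apply a one-sample pulse $t$ with $\max_i|g_it|>S$ and $|g_it|\ne S$ for all $i$. This makes $y\ne0$. All later pulses will be small enough to avoid clipping.

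Consider the one-sample pulse $\sqrt s$ and, for $1\le j<N$, the pulse with two samples $\sqrt s$ at distance $j$. They multiply $y$ by matrices $I-\mu sT_j+O(s^2)$ that are polynomial in $s$. Here $T_0=I$, and $T_j$ is $2I$ plus ones on the two diagonals at distance $j$ from the main one. The homogeneous polynomial
$$\Pi(y)=\det[T_0y,\dots,T_{N-1}y]$$
satisfies $\Pi(\mathbf e_N)\ne0$. If $\Pi(y)\ne0$, applying these $N$ pulses with small positive parameters gives rank $N$.

It remains to reach a point with $\Pi(y)\neq0$, which is automatic for $N=1$. Let $N\ge2$. If $y_1=0$, choose $j$ with $y_{j+1}\ne0$. The $j$th pulse then makes $y_1\ne0$.

Next apply the pulse $(s,t)$. Its tap vectors are $s\mathbf e_1$, followed by $a_i=t\mathbf e_i+s\mathbf e_{i+1}$ for $1\le i\le N$, where $\mathbf e_{N+1}=0$. We have $a_i^\top a_{i+1}=st$, and $a_i^\top a_j=0$ for $|i-j|\ge2$. The image of $y$ is therefore
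$$\Big[I+\sum_{i\le j}(-\mu)^{j-i+1}(st)^{j-i}a_ja_i^\top\Big](I-\mu s^2\mathbf e_1\mathbf e_1^\top)y.$$
Its leading term in $t$ is $(-\mu)^Ns^{N-1}(1-\mu s^2)y_1t^{N+1}\mathbf e_N$. For small $s\ne0$, the value of $\Pi$ at this image is thus a nonzero polynomial in $t$. It is nonzero for some arbitrarily small $t$. ∎

## Appendix F. Verification of (C) and proof of Proposition 5

*Condition (C).* If $\nu(0)$ has a positive Schwartz density, then so does $u_0$, which is a surjective linear image of finitely many independent copies. Call this density $\phi$. Its integrals over hyperplanes are uniformly bounded, which gives item 1. In coordinates $sv+z$ with $z\perp v$, we have for $y\perp v$
$$h(v+y)=\iint|s|\,\phi(s-y^\top z,z)\,ds\,dz.$$
This is smooth in $y$, and its Hessian at zero is the positive definite matrix $2\int zz^\top\phi(0,z)\,dz$. Homogeneity gives item 2.

The terms $\xi(n)u_n$ in $\eta_n$ are uncorrelated with one another and with the remaining terms. Hence $\tau^2\ge\sigma_\xi^2v^\top Rv$, which gives item 3 when there is noise. For Gaussian input, item 3 follows from (24) below.

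*Part (a).* Here $h(x)=\sqrt{2/\pi}\sqrt{x^\top Rx}$. The Cauchy–Schwarz inequality gives $S_C$ and $v$. For $b\ne0$, the optimality condition reads $b=Rg-tRb$ with $t=S\sqrt{2/\pi}/\sqrt{b^\top Rb}$. This proves (a). With $R=\sigma^2I$, it also gives the value of $b$ in (b).

*Part (b).* Assume (F) with Gaussian input. Put $z_k=g^\top u_k/\sigma_d$ and $\psi(z)=z-\sqrt{\pi/2}\operatorname{sgn}z$, so that $\eta_k=(\sigma_d\psi(z_k)+\xi(k))u_k$. At lag zero,
$$\mathbb E\psi(z_0)^2=\mathbb E[z_0^2\psi(z_0)^2]=\pi/2-1.$$

For $k\ne0$ we have $|\varrho_k|<1$. Let $\Psi=\psi(z_0)\psi(z_k)$. With derivatives taken as distributions, integration against the bivariate Gaussian density gives
$$\mathbb E\Psi=\arcsin\varrho_k-\varrho_k,\qquad \mathbb E\partial_0\partial_k\Psi=\alpha_2(\varrho_k),\qquad \mathbb E\partial_0^2\Psi=\mathbb E\partial_k^2\Psi=-\varrho_k\alpha_2(\varrho_k).$$
For linear functions $X,Y$ of the input, Gaussian integration by parts gives
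$$\mathbb E[XY\Psi]=\mathbb E[XY]\,\mathbb E\Psi+\sum_{i,j\in\{0,k\}}\mathbb E[Xz_i]\,\mathbb E[Yz_j]\,\mathbb E\partial_i\partial_j\Psi.\tag{23}$$
With $X=z_0$ and $Y=z_k$, this equals $\alpha_1(\varrho_k)$. That number is nonnegative, since $\alpha_1(0)=0$ and $\alpha_1'=\arcsin$. Therefore
$$\tau^2=\frac{\sigma_d^2}{|g|^2}\Big[E_C+2\sigma_d^2\sum_{k\ge1}\alpha_1(\varrho_k)\Big]>0.\tag{24}$$

For white input, $\sigma_d=\sigma|g|$ and $\varrho_k=\sum_ig_ig_{i+k}/|g|^2$, with $g$ extended by zeros. In (23), take $X$ and $Y$ to be the $i$th entries of $u_0$ and $u_k$, and sum over $i$. The result is
$$\mathbb E[\Psi\,u_0^\top u_k]=\sigma^2\alpha_2(\varrho_k)(1+\varrho_{2k}-2\varrho_k^2).$$
Lag zero contributes $N\sigma^2E_C$ to $\operatorname{tr}\Gamma$. This proves (b).

*Part (c).* Normalize so that $\sigma=|g|=1$. By Lindeberg's theorem and uniform integrability,
$$\varepsilon(t):=\sup\big\{\,\big|h(x)-\sqrt{2/\pi}\,|x|\big|:\ N\ge1,\ |x|\le1,\ \max_i|x_i|\le t\big\}\to0\quad(t\downarrow0).$$
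Choosing $x=g$ in (2) gives the required lower bound on $S_C$.

For the upper bound, let $|x|=1$, and obtain $x'$ by setting to zero the entries of modulus greater than $t$. There are at most $t^{-2}$ of them, and $h(x')\le h(x)$ by Jensen's inequality. Hence
$$g^\top x\le|x'|+\frac{\max_i|g_i|}t\le\sqrt{\pi/2}\,\big(h(x)+\varepsilon(t)\big)+\frac{\max_i|g_i|}t.$$
Symmetrization and Khinchine's inequality give $h(x)\ge c\,\mathbb E|u(0)|$, uniformly in $N$. Divide by $h(x)$, let $\max_i|g_i|\to0$, and then let $t\to0$.

Finally, Jensen's inequality gives $h(x)\ge|x_i|\,\mathbb E|u(0)|$, with equality at $x=\pm\mathbf e_i$. This proves the formula for a single nonzero entry. ∎
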